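# Nested Bandit Ensembles with Minimax Regret: Context and Action Dimensions Do Not Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that personalizes a tunable decision rule must compete with smooth maps from contexts to actions, while observing only the reward of the action it takes. For Lipschitz policies from $[0,1]^d$ to $[0,1]^p$ and arbitrary Lipschitz rewards, the best known regret is $\tilde O(T^{(d+p+1)/(d+p+2)})$, obtained by uniform partitioning. Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz left its optimality open in 2017. We show that the minimax regret is $T^{(D+1)/(D+2)+o(1)}$ with $D=\max\{d,p\}$. The upper bound holds with probability $1-1/T$ for every sequence fixed in advance, and it is attained by an explicit ensemble of nested bandit learners. The lower bound holds already for i.i.d. data. Against adaptive adversaries, we prove that the exponent with $d+p$ is optimal. The upper bound comes from a general theorem on hierarchical policy classes: up to a factor $T^{o(1)}$, the regret is that of the hardest single level of the hierarchy.

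## I. Introduction

Many systems set a continuous parameter separately for each case they handle. Examples include a dose for a patient, a decision threshold for a classifier and a price for a customer. The system observes a context, chooses an action and learns how well that action did. Three questions arise in designing it. Must every action be tried in every region of the context space? How can a discovery in one region be used in another? Can several weak learners be combined into one with optimal regret?

The standard method partitions the context space uniformly and runs a bandit algorithm in each cell. Tekin, Yoon and van der Schaar [1] use it for the *local learners* (LLs) of an ensemble, each with finitely many rules, and combine the LLs through an *ensemble learner* (EL). With a $d$-dimensional context and a $p$-dimensional action, uniform partitioning needs about $\varepsilon^{-(d+p+2)}$ rounds to reach average regret $\varepsilon$. This is optimal when the best action can jump arbitrarily from cell to cell [2], [3].

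Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz [4] studied the case where the benchmark is the best Lipschitz policy and the rewards are arbitrary Lipschitz functions of the action. They improved on uniform partitioning under richer feedback. Under bandit feedback their bound remained $\tilde O(T^{(d+p+1)/(d+p+2)})$, and they noted that no matching lower bound was known for $d\ge1$.

We determine the minimax exponent. Each of our LLs lets different cells try different parts of the action space, and passes their successes up a tree. One LL removes only a small fraction of the regret of a given baseline. The EL chains many LLs so that these fractions compound.

Our contributions are the following.

- We prove that the minimax regret against Lipschitz policies is $T^{(D+1)/(D+2)+o(1)}$ with $D=\max\{d,p\}$, for both i.i.d. and oblivious environments. The result covers all Hölder exponents in $(0,1]$.
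- We give a high-probability regret bound for every hierarchical policy class, with no smoothness assumption on the rewards. It is tight up to $T^{o(1)}$ for all complete hierarchies.
- We prove that uniform partitioning is optimal, up to a logarithmic factor, against adaptive environments.
- We show that revenue feedback alone gives the regret exponent for contextual reserve prices that was obtained in [4] by also observing the highest bid.

## II. Problem Description

We write $\mathrm I(\cdot)$ for the indicator function and $\log$ for the natural logarithm. The horizon $T\ge16$ is known, and $L:=\lceil\log_2T\rceil+1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal in statements about hierarchical classes. Elsewhere they may depend on the dimensions and Hölder exponents.

In round $t$ the learner observes a context $x_t\in\mathcal X$ and chooses an action $y_t\in\mathcal Y$. It then observes a reward $V_t\in[0,1]$ with conditional mean $f_t(y_t)$. The noiseless case $V_t=f_t(y_t)$ is included. We consider three kinds of environment.

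- **Oblivious:** the contexts and the reward distributions of all actions in all rounds are fixed in advance. Given the action, the reward is drawn independently of the past. This includes the model of [4].
- **I.i.d.:** the context and the reward distributions are drawn independently in each round from one unknown law. Conditioned on these draws, the environment is oblivious.
- **Adaptive:** $x_t$ and $f_t$ may depend on $y_1,\dots,y_{t-1}$.

A *policy* is a map $\pi:\mathcal X\to\mathcal Y$. Our main setting is the following.

**Assumption 1.** We have $\mathcal X=[0,1]^{d_X}$, $\mathcal Y=[0,1]^{d_Y}$ and known exponents $\alpha,\beta\in(0,1]$. For all $t,y,y'$,
$$|f_t(y)-f_t(y')|\le\|y-y'\|_\infty^\beta .$$
The benchmark class $\Pi_\alpha$ consists of all policies with $\|\pi(x)-\pi(x')\|_\infty\le\|x-x'\|_\infty^\alpha$.

Nothing is assumed about how $f_t$ depends on $x_t$ or on $t$. Define
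$$d:=\frac{d_X}{\alpha\beta},\qquad p:=\frac{d_Y}{\beta},\qquad D:=\max\{d,p\}.$$
Rewards and policies are 1-Lipschitz for the metrics $\rho_X=\|\cdot\|_\infty^{\alpha\beta}$ and $\rho_Y=\|\cdot\|_\infty^\beta$, whose dimensions are $d$ and $p$.

The algorithms are designed for a more general kind of class.

**Definition 1 (Hierarchical class).** Let $\mathcal P_0=\{\mathcal X\},\mathcal P_1,\dots,\mathcal P_H$ be nested partitions, where each cell of $\mathcal P_{h-1}$ contains at most $N_h$ cells of $\mathcal P_h$. Consider a rooted tree of *labels* of depth $H\ge1$, where each label at depth $h-1$ has between $1$ and $A_h$ children. Each label at depth $H$ carries an action.

A *labeling* gives every cell of $\mathcal P_h$ a label at depth $h$, such that the label of a cell is a child of the label of its parent cell. It defines the policy that plays, on each cell of $\mathcal P_H$, the action carried by that cell's label. The hierarchical class is the set of all such policies.

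The class is *complete* if all the branching bounds are attained, $A_H\ge2$, and the actions carried by the labels are distinct.

## III. Performance Metrics: Regret

The regret with respect to a class $\Pi$ is
$$\mathrm{Reg}(T,\Pi):=\sup_{\pi\in\Pi}\sum_{t=1}^T\big(f_t(\pi(x_t))-f_t(y_t)\big).$$
The minimax regret for a family of environments is
$$\inf_{\text{learner}}\ \sup_{\text{environment}}\ \sup_{\pi\in\Pi}\ \mathrm E\sum_{t=1}^T\big(f_t(\pi(x_t))-f_t(y_t)\big).$$
For the three families above we denote it by $\mathcal V_{\rm iid}\le\mathcal V_{\rm obl}\le\mathcal V_{\rm ad}$.

For a hierarchical class, let $n_h:=N_1\cdots N_h$ and
$$\Psi:=\max_{1\le h\le H}\ n_h\,A_hA_{h+1}\cdots A_H. \tag{1}$$
The $h$th term is the size of the problem at level $h$ alone: $n_h$ cells each choose among $A_h\cdots A_H$ actions. A separate bandit in each finest cell pays instead for all $n_HA_1\cdots A_H$ pairs of a cell and an action. Our goal is regret close to $\sqrt{\Psi T}$.

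## IV. A Nested Bandit Algorithm for the LLs

In each round an LL receives a context $x_t$ and a *baseline* action $b_t$, and it proposes an action. It tries to earn more than the baseline and never much less. Every LL runs the *Nested Bandits* (NB) algorithm of Fig. 1, with parameters
$$s_0:=1,\qquad s_h:=A_h\Big\lceil \frac{s_{h-1}}{N_h}\Big\rceil,\qquad s:=s_H,\qquad \eta:=L^H\sqrt{\frac{n_H}{sT}} .$$

NB grows a tree of *nodes*. A node of level $h$ has a cell of $\mathcal P_h$ and a set $S$ of at most $s_h$ labels of depth $h$. The root has level $0$, holds the root label and receives every round. Nodes of level $H$ are called *leaves*.

A leaf tests its labels against the baseline, and it *hits* when they have gained half of its weight. An internal node cuts the rounds of each of its subcells into blocks. It gives each block to a new child, together with one part of its label set. A block is therefore one pull of a bandit whose arms are the parts, and the pull pays $1$ if the child hits.

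This bandit has $N$ arms and at most $N$ unfinished pulls. The costs of these two features add and do not multiply, which is the source of the improvement.

> **Internal node of level $h<H$**, with $N=N_{h+1}$ and $\theta=1/(6NL)$.
>
> *On creation:* Cover $S$ by nonempty subsets $S_1,\dots,S_N$ of size at most $\lceil|S|/N\rceil$, allowing repetitions. Draw $\tau$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$. Set $W(k)=1$ for $k\le N$.
>
> *In each round received:*
> 1. Find the cell of $\mathcal P_{h+1}$ that contains $x_t$.
> 2. If that cell has no open block, open one. Draw an arm $k$ with probability $P(k)=\frac1{2N}+\frac{W(k)}{2\sum_jW(j)}$. Create for the block a child node with this cell, whose labels are the children of the labels in $S_k$.
> 3. Pass the round to the child that belongs to the open block.
> 4. If this was the block's $\tau$th round, close the block. On closing, if its child has hit, multiply $W(k)$ by $e^{\theta/P(k)}$, where $k$ and $P(k)$ are those of the block's draw.
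>
> The node has *hit* once at least $NL^2$ of its children have hit.
>
> **Leaf**, with $\kappa=1/(sT)$.
>
> *On creation:* Set $u(a)=\kappa$ for $a\in S$. The index $0$ stands for the baseline and always has $u(0)=1$.
>
> *In each round received:* If the leaf has hit, propose $b_t$. Otherwise:
> 1. Draw $a_t\in S\cup\{0\}$ from $q_t\propto u$, and propose its action.
> 2. On receiving $V_t$, set $\hat\ell_t(a)=\mathrm I(a=a_t)\,(1-V_t)/(q_t(a)+\eta)$ for all $a$.
> 3. For $a\in S$, set $u(a)\leftarrow u(a)\,e^{\eta(\hat\ell_t(0)-\hat\ell_t(a))}+\kappa$.
> 4. If $\sum_{a\in S}u(a)\ge1$, the leaf has *hit*.

*Fig. 1. Pseudocode of NB.*

## V. Staged Boosting Algorithm for the EL

The EL runs *Staged Boosting* (SB), given in Fig. 2. Let
$$\lambda:=1440L^2,\qquad \gamma:=\frac1{5L\lambda^H},\qquad m:=\frac{4L}{\gamma},\qquad M:=mL .$$
There are $M$ LLs, divided into $L$ consecutive stages of $m$ each. An LL $i$ in stage $k$ has weight
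$$w_i:=\frac{2^{k-1}}{m(2^L-1)},$$
and these weights sum to one. Early LLs make poor proposals, so they are followed rarely.

> **SB, in round $t$:**
> 1. Let $y^0_t$ be a fixed action.
> 2. For $i=1,\dots,M$, run NB on a scratch copy of LL $i$, with context $x_t$, baseline $y_t^{i-1}$ and fresh randomness. Call its proposal $y^i_t$.
> 3. Draw $I_t$ independently, with $\Pr(I_t=i)=w_i$. Play $y_t=y_t^{I_t}$.
> 4. LL $I_t$ keeps its scratch copy and completes the round with $V_t$. The other scratch copies are discarded.

*Fig. 2. Pseudocode of SB.*

We assume throughout that
$$H\Psi\le T,\qquad \eta\le1,\qquad M\le T/4. \tag{2}$$
If one of these conditions fails, the bound (3) below is at least $T$ and holds for any learner. Under (2), each round takes time polynomial in $T$.

## VI. Analysis of the Regret

We first bound the improvement that one LL makes over its baseline.

**Theorem 1. Improvement bound for an LL.** *Run NB on at most $T$ rounds of an oblivious environment, with baselines fixed in advance. Fix a policy $\pi$ in the hierarchical class, and let*
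$$R:=\sum_t\big(f_t(\pi(x_t))-f_t(b_t)\big),\qquad \Gamma:=\sum_t\big(f_t(y_t)-f_t(b_t)\big).$$
*There is a random variable $\zeta\in\{0,1\}$, determined by the run, with $\Pr(\zeta=1)\ge1/(2L)$, such that with probability at least $1-T^{-3}$,*
$$\Gamma\ge\gamma\zeta R-B,\qquad B:=CL^H\sqrt{H\Psi T}.$$

*Proof.* See Appendix B. ∎

So an LL is almost always safe, and with probability about $1/\log T$ it removes a fraction $\gamma$ of the baseline's regret. The next theorem shows that this is enough.

**Theorem 2. Regret bound for the EL.** *Let $\Pi$ be a hierarchical class and let the environment be oblivious. When the LLs run NB and the EL runs SB, with probability at least $1-1/T$,*
$$\mathrm{Reg}(T,\Pi)\le(C\log T)^{5H+5}\sqrt{\Psi T}. \tag{3}$$
*For any depth $H$, running the same algorithms on a suitable subset of the levels gives, with the same probability,*
$$\mathrm{Reg}(T,\Pi)\le e^{C\sqrt{\log T\log\log T}}\sqrt{\Psi T}. \tag{4}$$

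*Proof.* See Appendix C. ∎

We now apply this to Hölder policies at accuracy $\varepsilon$. At scale $r$ there are about $r^{-d}$ cells. On each of them a policy stays in a ball that holds about $(r/\varepsilon)^p$ distinguishable actions. For $r\in[\varepsilon,1]$, the product of these two numbers is at most $\varepsilon^{-D}$.

**Theorem 3. Regret bound for Hölder policies.** *Under Assumption 1 there is a hierarchy for which NB and SB achieve, in every oblivious environment and with probability at least $1-1/T$,*
$$\mathrm{Reg}(T,\Pi_\alpha)\le T^{\frac{D+1}{D+2}}\,e^{C\sqrt{\log T\log\log T}} .$$
*If $d\ne p$, the last factor can be replaced by $e^{C(\log\log T)^2}$.*

*Proof.* See Appendix D. ∎

**Theorem 4. Lower bounds.**

*(a) Under Assumption 1, $\mathcal V_{\rm iid}\ge c\,T^{\frac{D+1}{D+2}}$ for large $T$.*

*(b) Under Assumption 1, $\mathcal V_{\rm ad}\ge c\,T^{\frac{d+p+1}{d+p+2}}$ for large $T$, even if the contexts are fixed in advance.*

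*(c) For every complete hierarchical class, with unrestricted rewards, $\mathcal V_{\rm obl}\ge\frac1{40}\min\{T,\sqrt{\Psi T}\}$.*

*All three bounds hold with noiseless observations.*

*Proof.* See Appendix E. ∎

**Corollary 1. Minimax rates.** *Under Assumption 1, both $\mathcal V_{\rm iid}$ and $\mathcal V_{\rm obl}$ equal $T^{\frac{D+1}{D+2}+o(1)}$, whereas $\mathcal V_{\rm ad}=\tilde\Theta\big(T^{\frac{d+p+1}{d+p+2}}\big)$.*

*Proof.* Only the adaptive upper bound remains, and it is the usual bound for uniform partitioning. Use $n\le C\varepsilon^{-d}$ cells of diameter $\varepsilon$ and an $\varepsilon$-net of $K\le C\varepsilon^{-p}$ actions. Run Exp3 with a common rate $\eta'$ in each cell. Its standard analysis holds for adaptive environments [5, Thm. 3.1]. Summed over the cells, it bounds the regret by $n\log K/\eta'+\eta'KT/2+2\varepsilon T$. Optimizing $\eta'$ and $\varepsilon$ gives the claim. ∎

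**Remark 1.** When $p\le d$, the action dimension does not affect the exponent. In the Lipschitz case the exponent is then $(d+1)/(d+2)$, which [4] obtained under the additional assumption of convex losses. When $d\le p$, competing with all Lipschitz policies has the same exponent as competing with one fixed action.

**Remark 2.** Theorem 3 does not contradict the lower bounds of [2], [3], whose optimal policies are not Lipschitz. It shows that those bounds depend on the jumps of the optimal action.

## VII. Extensions

**General metric spaces:** The proof of Theorem 3 uses only that both spaces have diameter at most one and satisfy a local covering property. For $r\le r'$, every subset of $\mathcal X$ of diameter at most $r'$ must split into at most $C(r'/r)^d$ sets of diameter at most $r$. The same must hold for $\mathcal Y$ with exponent $p$. The theorem therefore holds for Lipschitz policies and rewards on all such spaces with $d,p>0$.

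Global covering bounds alone do not suffice. Let $\mathcal X$ and $\mathcal Y$ consist of $\lfloor\varepsilon^{-d}\rfloor$ and $\lfloor\varepsilon^{-p}\rfloor$ points at mutual distance $\varepsilon$. Their covering numbers at radius $r\le 1$ are at most $r^{-d}$ and $r^{-p}$, and every policy is Lipschitz. Repeat the first construction of Appendix E independently at each context, with $\varepsilon=cT^{-1/(d+p+2)}$. This forces regret $c\varepsilon T$.

**Prices and reserve prices:** Let $\mathcal Y=[0,1]$ and $\beta=1$. Assume only that $f_t(y)\ge f_t(y')-(y'-y)$ for $y\le y'$. This holds for the revenue of a posted price and for the revenue of a second-price auction with reserve $y$.

In Appendix D, let a label $z$ of depth $H$ carry the action $\max\{z-2\varepsilon,0\}$. The approximating policy then lies in $[\pi(x)-4\varepsilon,\pi(x)]$ and loses at most $4\varepsilon$ per round. Hence the regret is at most $T^{(d+1)/(d+2)+o(1)}$ when only the revenue is observed. For auctions, [4] reached this exponent by also observing the highest bid.

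## VIII. Illustrative Results

Table I evaluates the exponents of $T$ for $\alpha=\beta=1$ and oblivious environments. The earlier lower bound is the larger of $(p+1)/(p+2)$, from the problem without contexts [6], and $(d-1)/d$, from full information [7].

*Table I. Regret exponents.*

| $(d,p)$ | Earlier lower bound | Earlier upper bound [4] | Minimax exponent |
|---|---|---|---|
| $(1,1)$ | $2/3$ | $3/4$ | $2/3$ |
| $(2,1)$ | $2/3$ | $4/5$ | $3/4$ |
| $(5,2)$ | $4/5$ | $8/9$ | $6/7$ |
| $(10,10)$ | $11/12$ | $21/22$ | $11/12$ |

In the last row, the number of rounds needed for average regret $\varepsilon$ falls from about $\varepsilon^{-22}$ to $\varepsilon^{-12-o(1)}$. These comparisons are asymptotic. Our constants are large, and we report no simulations.

## IX. Related Works

**Nonparametric policy classes:** Hazan and Megiddo [7] studied Lipschitz policies under full information. The closest work to ours is [4], which also uses hierarchical representations of Lipschitz policies, under full and one-sided feedback. Eldowa and Gaillard [8] use hierarchical discretization when the difference of the losses of two actions is observed. Foster and Krishnamurthy [9] obtain chaining bounds under bandit feedback for margin losses with finitely many actions, which is a different benchmark.

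**Combining bandit learners:** The EL of [1] observes the rewards of all its LLs. With bandit feedback, the master algorithm of [10] pays a factor polynomial in the number of learners. Using a whole run of a learner as one pull is the bandit-over-bandit device of [11]. The fact that delay and the number of arms have additive costs is known from [12]. NB combines these two ideas, with the subcells playing the role of the delay. Its recursion also resembles sparse sampling in planning [13].

**Boosting:** SB follows the principle of boosting [14]. Its chain of learners, each removing a fraction of what remains, is modeled on online greedy maximization [15] and online gradient boosting [16]. Boosting with bandit feedback for convex losses appears in [17]. The leaves of NB use implicit exploration [18], a prior concentrated on a baseline [19], and a floor on the weights as in [20].

**Lower bounds:** Adding the same noise to all actions, so that realized rewards stay close to each other, is a device from [21]. Withdrawing an opportunity just before the learner can identify it is a device of Marinov and Zimmert [22].

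## X. Conclusion

Against Hölder policies, the minimax regret under bandit feedback is governed by the larger of the context and action dimensions when the data are fixed in advance. It is governed by their sum when the data can react to the learner. An ensemble of nested bandits attains the smaller rate with high probability. Two questions remain open: whether the factor $T^{o(1)}$ can be made polylogarithmic, and what the rate is for policies smoother than Lipschitz.

## Appendix A. Preliminaries for the Proof of Theorem 1

If $X_1,X_2,\dots$ is a finite adapted sequence with $\mathrm E[e^{X_t}\mid\text{past}]\le1$, then Markov's inequality gives
$$\Pr\Big(\sum_tX_t>z\Big)\le e^{-z}. \tag{5}$$

We have $n_1s_1=n_1A_1$ and $n_hs_h\le A_h(n_{h-1}s_{h-1}+n_h)$. By induction,
$$n_Hs\le\sum_{h=1}^Hn_hA_h\cdots A_H\le H\Psi. \tag{6}$$
By (2), it follows that $s\le T$ and $N_h\le T$ for all $h$.

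Call a round *active* if its leaf has not yet hit. For an index $a\in S\cup\{0\}$ of that leaf, let $\ell_t(a)$ be one minus the mean reward of its action. We need two moment bounds in active rounds.

First, let $\mathcal A\subseteq S\cup\{0\}$ be determined before $a_t$ is drawn. Put $z=\eta(1-V_t)/q_t(a_t)$. Then $\eta\hat\ell_t(a_t)\le z/(1+z)\le\log(1+z)$. Only the index $a_t$ can have a nonzero estimate, so, as in [18],
$$\mathrm E\Big[e^{\eta\sum_{a\in\mathcal A}\hat\ell_t(a)}\,\Big|\,\text{past}\Big]\le1+\eta\sum_{a\in\mathcal A}\ell_t(a)\le e^{\eta\sum_{a\in\mathcal A}\ell_t(a)}. \tag{7}$$

Second, $q_t(0)\ge1/2$ in an active round. So $\hat\ell_t(0)$ has conditional mean at least $\ell_t(0)-2\eta$ and conditional second moment at most $2$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$\mathrm E\big[e^{-\eta\hat\ell_t(0)}\mid\text{past}\big]\le e^{-\eta(\ell_t(0)-3\eta)}. \tag{8}$$

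## Appendix B. Proof of Theorem 1

Let $J$ be the total number of leaves that hit. Lemma 1 shows that hits produce reward. Lemma 2 shows that regret of the baseline produces hits.

**Lemma 1.** *With probability at least $1-T^{-3}$,*
$$\Gamma\ge\frac{J\log2}{\eta}-C\Big(\eta sT+\frac L\eta\Big).$$

*Proof.* Give each leaf the potential $\Phi=\log(1+\sum_{a\in S}u(a))$. It is nonnegative, at most $1/T$ at creation, and at least $\log2$ after a hit.

In an active round, the multiplicative part of the update multiplies $e^\Phi$ by
$$e^{\eta\hat\ell_t(0)}\sum_{a\in S\cup\{0\}}q_t(a)e^{-\eta\hat\ell_t(a)}.$$
Adding $\kappa$ to the weights then raises $\Phi$ by at most $1/T$. The definition of $\hat\ell_t$ gives
$$\sum_aq_t(a)\hat\ell_t(a)=1-V_t-\eta\hat\ell_t(a_t),\qquad \sum_aq_t(a)\hat\ell_t(a)^2\le\hat\ell_t(a_t).$$
Hence $\Phi$ increases by at most
$$\eta\big(\hat\ell_t(0)-(1-V_t)\big)+\tfrac32\eta^2\hat\ell_t(a_t)+1/T.$$
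There are at most $T$ leaves and $T$ rounds. Summing over the active rounds of all leaves gives
$$J\log2\le2+\eta\sum\big(\hat\ell_t(0)-(1-V_t)\big)+\tfrac32\eta^2\sum\hat\ell_t(a_t). \tag{9}$$

Let $\iota=\log(3T^3)$. By (5), each of the following inequalities fails with probability at most $e^{-\iota}$:
$$\sum\hat\ell_t(0)\le\sum\ell_t(0)+\frac\iota\eta,$$
$$\sum\hat\ell_t(a_t)\le(s+1)T+\frac\iota\eta,$$
$$\sum\big(\ell_t(a_t)-(1-V_t)\big)\le\eta T+\frac\iota\eta .$$
The first two use (7) with $\mathcal A=\{0\}$ and $\mathcal A=S\cup\{0\}$. The third uses Hoeffding's lemma.

Inactive rounds play the baseline, so $\Gamma=\sum(\ell_t(0)-\ell_t(a_t))$, summed over active rounds. Substituting the three inequalities in (9) proves the lemma. ∎

Fix a labeling that defines $\pi$. Call a node *correct* if its set $S$ contains the label of its cell. The root is correct.

The *surplus* of round $t$ is $f_t(\pi(x_t))-f_t(b_t)-3\eta$, which is at most $1$. The surplus of a set of rounds is the sum over its rounds. An *interval* of a sequence of rounds is a run of consecutive terms of that sequence. Define
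$$G_H:=\frac{3L}\eta,\qquad G_h:=\lambda L^2N_{h+1}G_{h+1}\quad(0\le h<H).$$

**Lemma 2.** *Suppose that a correct node of level $h$ receives a fixed sequence of at most $T$ rounds, and that some interval of this sequence has surplus $G\ge G_h$.*

*(a) The node hits with probability at least $1/(2L)$.*

*(b) If $h<H$, then with probability at least $1/(2L)$, at least $G/(\lambda G_{h+1})$ of its children hit.*

*Proof.* We use downward induction on $h$.

**Leaves.** Let $a^*\in S$ be the label of the leaf's cell. Apply (5) with (7) and with (8) to the active rounds of the interval. With probability at least $1/2$, both of the following hold:
$$\eta\sum\big(\hat\ell_t(a^*)-\ell_t(a^*)\big)\le\log4,\qquad \eta\sum\big(\ell_t(0)-3\eta-\hat\ell_t(0)\big)\le\log4 .$$
Suppose that they hold and that the leaf never hits. Then every round of the interval is active. At the start of the interval $u(a^*)\ge\kappa$, so at its end
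$$u(a^*)\ge\frac{\kappa e^{\eta G}}{16}\ge\frac{e^{3L}}{16T^2}\ge1 .$$
This is a contradiction, which proves (a) for $h=H$.

Now let $h<H$, $N=N_{h+1}$ and $G'=G_{h+1}\ge1$. Since $G/(\lambda G')\ge NL^2$, part (b) implies part (a). We prove (b) in three steps.

**Step 1: some block length gives many rich blocks.** Call a block *rich* if it has an interval of surplus at least $G'$.

In each subcell, scan the rounds of the given interval in order. Cut off a piece whenever the surplus since the last cut reaches $2G'$. Each piece has surplus in $[2G',3G']$, and each subcell leaves a remainder with surplus below $2G'$. So the number of pieces is at least
$$\frac G{3G'}-N\ge \frac G{6G'}.$$

For one of the $L$ possible values of $\tau$, at least $G/(6LG')$ pieces have length in $(\tau/2,\tau]$. Such a piece meets at most two blocks, and at least one of them is rich. A block meets at most three such pieces. This $\tau$ therefore gives at least $G/(18LG')$ rich blocks. It is drawn with probability $1/L$, and we condition on that event.

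**Step 2: the blocks form a bandit problem.** The blocks are now fixed sets of rounds. Number them in order of opening. For block $i$, let $k_i$ be its arm, $P_i$ the distribution of that arm, and $\xi_i$ the indicator that its child hits.

Let $\mathcal F_i$ be generated by the arms and the complete runs of blocks $1,\dots,i$. Then $P_i$ is $\mathcal F_{i-1}$-measurable. A child's run depends only on its label set, its own rounds, and its own randomness and reward noise. Because the environment is oblivious,
$$\mathrm E[\xi_i\mid\mathcal F_{i-1},k_i]=\mu_i(k_i)$$
for a deterministic function $\mu_i$.

Choose $k^*$ such that $S_{k^*}$ contains the label of the node's cell. The arm $k^*$ creates correct children. By the induction hypothesis, $\mu_i(k^*)\ge1/(2L)$ for every rich block. Hence
$$\mu:=\sum_i\mu_i(k^*)\ge\frac G{36L^2G'}\ge40NL^2. \tag{10}$$

**Step 3: the node collects a constant fraction of $\mu$.** Let
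$$\hat\xi_i(k):=\frac{\mathrm I(k_i=k)\,\xi_i}{P_i(k)}\in[0,2N].$$
Its conditional mean given $\mathcal F_{i-1}$ is $\mu_i(k)\le1$. So $\sum_i\hat\xi_i(k^*)$ has mean $\mu$ and variance at most $2N\mu$. By Chebyshev's inequality, with probability at least $1-8N/\mu\ge3/4$,
$$\sum_i\hat\xi_i(k^*)\ge\mu/2. \tag{11}$$

Let $O_i$ be the set of earlier blocks that are still open when block $i$ opens. It is deterministic and has at most $N$ elements. Since $e^z\le1+(e-1)z$ on $[0,1]$, we have $\mathrm E[e^{\hat\xi_j(k)/(2N)}\mid\mathcal F_{j-1}]\le e^{1/N}$. By (5) and a union bound, with probability at least $1-NTe^{1-3L}\ge3/4$,
$$\theta\sum_{j\in O_i}\hat\xi_j(k)\le1\quad\text{for all }i\text{ and }k. \tag{12}$$

Assume (11) and (12). Define weights that include the open blocks:
$$\tilde W_i(k):=\exp\Big(\theta\sum_{j<i}\hat\xi_j(k)\Big),\qquad \tilde Z_i:=\sum_k\tilde W_i(k).$$
By (12), $\tilde W_i(k)$ is between $1$ and $e$ times the weight that the node uses when block $i$ opens. Hence $\tilde W_i(k)/\tilde Z_i\le2eP_i(k)$. Since $\theta\hat\xi_i(k)\le1$,
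$$\log\frac{\tilde Z_{i+1}}{\tilde Z_i}\le 2eP_i(k_i)\,(e-1)\frac{\theta\xi_i}{P_i(k_i)}\le10\,\theta\xi_i .$$
Sum over $i$, and bound the final $\tilde Z$ from below by the weight of $k^*$. This gives
$$10\sum_i\xi_i\ge\frac\mu2-\frac{\log N}\theta\ge\frac\mu2-6NL^2\ge\frac\mu4 .$$
By (10), $\sum_i\xi_i\ge G/(\lambda G')$. This holds with probability at least $1/2$ given the value of $\tau$ from Step 1, which proves (b). ∎

We now finish the proof of the theorem. Let $G\ge R-3\eta T$ be the surplus of the whole sequence, and define
$$\zeta:=\mathrm I\Big(J\ge\frac{G-G_0}{\lambda^HG_H}\Big).$$
If $G<G_0$, then $\zeta=1$ surely. Otherwise apply Lemma 2(b) to the root. A node of level $1$ that hits accounts for at least
$$\prod_{h=2}^H(N_hL^2)=\frac{G_1}{\lambda^{H-1}G_H}$$
leaves that hit. So $J\ge G/(\lambda^HG_H)$ with probability at least $1/(2L)$. In both cases $\Pr(\zeta=1)\ge1/(2L)$.

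Since $J\ge0$, $\eta G_H=3L$ and $(\log2)/3>1/5$,
$$\frac{J\log2}\eta\ge\gamma\zeta(G-G_0)\ge\gamma\zeta R-3\eta T-\frac{L^{2H}n_H}\eta .$$
Lemma 1 now gives
$$\Gamma\ge\gamma\zeta R-C\Big(\eta sT+\frac{L^{2H}n_H}{\eta}\Big).$$
The choice of $\eta$ and (6) complete the proof. ∎

## Appendix C. Proof of Theorem 2

Fix a policy $\pi\in\Pi$ that is best for the given sequence. Let
$$\Delta_t^j:=f_t(\pi(x_t))-f_t(y_t^j),\qquad R_j:=\sum_{t=1}^T\Delta^j_t,\qquad R_{j,i}:=\sum_{t:\,I_t=i}\Delta_t^j .$$
The regret of the EL is $\sum_iR_{i,i}$.

**One LL.** Let $\mathcal G_i$ be generated by the whole sequence $(I_t)$ and by all random choices and observed rewards of LLs $1,\dots,i$. No LL influences an LL with a smaller index. So, given $\mathcal G_{i-1}$, the rounds with $I_t=i$ and their baselines are fixed, and LL $i$ performs an ordinary run of NB on them.

Theorem 1 gives a $\mathcal G_i$-measurable $\zeta_i$ with $\Pr(\zeta_i=1\mid\mathcal G_{i-1})\ge1/(2L)$ such that, with probability at least $1-T^{-3}$,
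$$R_{i,i}\le(1-\gamma\zeta_i)R_{i-1,i}+B. \tag{13}$$

The index $I_t$ is drawn after the proposals. Hence $(\mathrm I(I_t=i)-w_i)\Delta_t^j$ is a bounded martingale difference sequence in $t$. By Azuma's inequality, for each $i$ and each $j\in\{i-1,i\}$, with probability at least $1-T^{-3}$,
$$|R_{j,i}-w_iR_j|\le C\sqrt{TL}. \tag{14}$$
Put $B':=B+2C\sqrt{TL}$ and $R_i^+:=\max\{R_i,0\}$. Then (13) and (14) give
$$R_i^+\le(1-\gamma\zeta_i)R_{i-1}^++B'/w_i. \tag{15}$$

**One stage.** The sum of the $\zeta_i$ over a stage stochastically dominates a binomial variable with mean $m/(2L)=2/\gamma$. By Chernoff's bound, the sum is at least $1/\gamma$ except with probability $e^{-1/(4\gamma)}$. All the events used so far therefore hold together, except with probability at most
$$3MT^{-3}+Le^{-1/(4\gamma)}\le1/T.$$

Let $v_k:=2^{k-1}/(2^L-1)$ be the total weight of stage $k$, and let $Q_k:=R^+_{(k-1)m}$. By (15), for every $i$ in stage $k$,
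$$R_i^+\le Q_k+\frac{m^2B'}{v_k},\qquad\text{and}\qquad Q_{k+1}\le\frac{Q_k}e+\frac{m^2B'}{v_k}.$$

**All stages.** We have $v_1Q_1\le T/(2^L-1)\le1$ and
$$v_{k+1}Q_{k+1}\le\tfrac2e\,v_kQ_k+2m^2B'.$$
By induction, $v_kQ_k\le8m^2B'$. So each stage contributes at most $9m^2B'$ to $\sum_iw_iR_i$. Using (14) once more,
$$\sum_iR_{i,i}\le9Lm^2B'+MB'\le10Lm^2B'.$$
Substituting $m=20L^2\lambda^H$ proves (3).

**Arbitrary depth.** We may assume $\Psi\le T$, so that $n_H\le T$. Let $b=e^{\sqrt{\log T\log\log T}}$ and $h_0=0$. Let $h_j$ be the largest $h\le H$ with $n_h\le b\,n_{h_{j-1}+1}$, and stop when $h_j=H$. Unless $h_j=H$, we have $n_{h_j+1}>b\,n_{h_{j-1}+1}$. So there are at most $1+\log_bT$ steps.

Keep only the partitions and the labels at the depths $h_j$. The resulting hierarchical class contains $\Pi$. Its parameter (1) is
$$\max_j\ n_{h_j}A_{h_{j-1}+1}\cdots A_H\le b\Psi .$$
Applying (3) to this class proves (4). ∎

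## Appendix D. Proof of Theorem 3

We use the metrics $\rho_X$ and $\rho_Y$. Let $\varepsilon=T^{-1/(D+2)}$, and choose scales $1=r_0\ge r_1\ge\dots\ge r_H=\varepsilon$.

Form $\mathcal P_h$ by splitting each cell of $\mathcal P_{h-1}$ into at most $N_h\le C(r_{h-1}/r_h)^d$ cells of diameter at most $r_h$.

Each label is associated with a point of $\mathcal Y$, which is arbitrary for the root. The children of a label $z$ at depth $h-1$ form an $r_h$-net of the ball of radius $2r_{h-1}$ around $z$. Thus $A_h\le C(r_{h-1}/r_h)^p$. A label at depth $H$ carries its own point as its action.

Given $\pi\in\Pi_\alpha$, we construct a labeling such that, on each cell of $\mathcal P_h$, the values of $\pi$ are within $2r_h$ of the cell's label. This holds at the root. For a cell of $\mathcal P_h$, pick a point $x$ in it. By induction, $\pi(x)$ is within $2r_{h-1}$ of the parent's label, so some child of that label is within $r_h$ of $\pi(x)$. Choose this child. Every other value of $\pi$ on the cell is within $r_h$ of $\pi(x)$, which completes the induction.

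The hierarchical class therefore approximates $\Pi_\alpha$ with a total loss of at most $2\varepsilon T$, and
$$\Psi\le C^H\max_{1\le h\le H}\ r_h^{-d}\,(r_{h-1}/\varepsilon)^p .$$

Take $r_h=\varepsilon^{h/H}$. Since $r^{-d}(r/\varepsilon)^p\le\varepsilon^{-D}$ on $[\varepsilon,1]$ and $\varepsilon^{-p/H}\le T^{1/H}$, we get $\Psi\le C^HT^{1/H}\varepsilon^{-D}$. Also,
$$\sqrt{\varepsilon^{-D}T}=\varepsilon T=T^{\frac{D+1}{D+2}}.$$
The first claim follows from (3) with $H=\lceil\sqrt{\log T/\log\log T}\,\rceil$.

For the second claim we choose other scales $r_h$ for $0<h<H$.

- If $d<p$, let $H\ge1$ be the least integer with $2^{-(p/d)^H}\le\varepsilon$, and let $r_h=2^{-(p/d)^h}$. Then $r_h^{-d}r_{h-1}^p\le2^p$ for $1\le h\le H$.
- If $d>p$, let $H\ge1$ be the least integer with $\varepsilon2^{(d/p)^H}\ge1$, and let $r_h=\varepsilon2^{(d/p)^{H-h}}$. Then $(r_{h-1}/\varepsilon)^p\le2^d(r_h/\varepsilon)^d$ for $1\le h\le H$.

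In both cases $H=O(\log\log T)$ and $\Psi\le C^H\varepsilon^{-D}$. The claim follows from (3). ∎

## Appendix E. Proof of Theorem 4

**Common construction for (a) and (b).** Let $\varepsilon$ be small. A grid in $\mathcal X$ provides $n=\lceil\varepsilon^{-d}\rceil$ contexts at mutual $\rho_X$-distance at least $\varepsilon$. Pairing neighbors in a grid in $\mathcal Y$ provides $K=\lceil\varepsilon^{-p}/3\rceil$ pairs
$$z_{k,-},\qquad z_{k,+}=z_{k,-}+\varepsilon^{1/\beta}e_1,$$
with all $2K$ points at mutual $\rho_Y$-distance at least $\varepsilon$.

Fix $k$ and signs $\sigma_x$ on the $n$ contexts. Let $\mathcal X_-$ be the set of contexts with a minus sign. The policy
$$\pi(x)=z_{k,-}+\min\{\varepsilon^{1/\beta},\ \mathrm{dist}_\infty(x,\mathcal X_-)^\alpha\}\,e_1$$
belongs to $\Pi_\alpha$, and it plays $z_{k,\sigma_x}$ at each of the $n$ contexts.

Define the bumps
$$\phi_{k,\sigma}(y):=\max\{\varepsilon/2-\rho_Y(y,z_{k,\sigma}),\,0\}.$$
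They are positive on disjoint balls. We say that an action *visits* a bump if it lies in that bump's ball.

All our reward functions have the form $f_t=(Z_t+\phi_t)/2$, where $\phi_t$ is a sum of distinct bumps. The $Z_t$ are i.i.d. with density $g^2$, where $g(z)=\sqrt{12}\min\{z,1-z\}$ on $[0,1]$ and $g=0$ elsewhere. These rewards lie in $[0,1]$ and satisfy Assumption 1. Put $\nu:=\lfloor1/(500\varepsilon^2)\rfloor$.

**Lemma 3.** *Consider two such environments with the same contexts, in which $\phi_t$ is determined by the past actions. Suppose that, along every history, their values of $\phi_t(y_t)$ differ in at most $\nu$ rounds. Then the two laws of the history are within $0.08$ in total variation.*

*Proof.* The two values differ by some $\delta$ with $|\delta|\le\varepsilon/2$, and
$$\|g-g(\cdot-\delta)\|_2^2\le\delta^2\|g'\|_2^2\le3\varepsilon^2.$$
So the Hellinger affinity of one observation is at least $1-\frac32\varepsilon^2$ in a round where the values differ. It is $1$ in the other rounds. Backward induction over the rounds shows that the affinity $\mathsf a$ of the histories is at least $(1-\frac32\varepsilon^2)^\nu$. The total variation is at most $\sqrt{2(1-\mathsf a)}\le\sqrt{3\nu}\,\varepsilon<0.08$. ∎

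**Part (a), action dimension.** Use one context and $\phi_t=\phi_{k,+}$, where $k$ is drawn uniformly once. Take $\varepsilon=cT^{-1/(p+2)}$ with $c$ small, so that $2\nu\le T\le K\nu/4$ for large $T$.

Let $E_k$ be the event that $\phi_{k,+}$ is visited more than $\nu$ times. In the environment without bumps, the average of $\Pr(E_k)$ over $k$ is at most $T/(K\nu)\le1/4$. In environment $k$, removing the bump after its $\nu$th visit does not change $\Pr(E_k)$. Lemma 3 then shows that the average probability of $E_k$ in environment $k$ is at most $1/3$.

So the average regret against the constant policy $z_{k,+}$ is at least $\frac23\cdot\frac\varepsilon4(T-\nu)\ge\varepsilon T/12$.

**Part (a), context dimension.** Draw $x_t$ uniformly from the $n$ contexts. Let $\phi_t=\phi_{1,\sigma_{x_t}}$, where the signs are independent, uniform and drawn once. Take $\varepsilon=cT^{-1/(d+2)}$, so that $T\le n\nu/2$.

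By Markov's inequality, with probability at least $1/2$ the context $x_t$ has appeared at most $\nu$ times before round $t$. Condition on such a context sequence and on all signs except $\sigma_{x_t}$. By Lemma 3, $y_t$ visits the correct bump with probability at most $0.54$. So the average regret is at least $\frac T2\cdot0.46\cdot\frac\varepsilon4$.

In each of the two constructions, some fixed choice of $k$ or of the signs attains the average. That choice defines an i.i.d. environment, which proves (a).

**Part (b).** Let $T_0=\lfloor K\nu/4\rfloor$. Take $\varepsilon=cT^{-1/(d+p+2)}$, so that $4\le T_0\le T\le nT_0$ for large $T$. Present $\lfloor T/T_0\rfloor$ distinct contexts, each for one *phase* of $T_0$ consecutive rounds. Use no bumps in the remaining rounds.

Draw independent uniform signs $\sigma_{x,k}$. In the phase of $x$, pair $k$ is *live* until its two bumps have been visited $\nu$ times in total during that phase. Set
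$$\phi_t=\sum_{k\text{ live}}\phi_{k,\sigma_{x,k}} .$$

Let $\pi_k\in\Pi_\alpha$ be the policy that plays $z_{k,\sigma_{x,k}}$ at $x$. At most $T_0/\nu\le K/4$ pairs cease to be live in a phase. Averaged over $k$, the policy $\pi_k$ therefore collects the bonus $\varepsilon/4$ in at least $0.75\,T_0$ rounds of each phase.

Now consider the learner. Flipping one sign $\sigma_{x,k}$ changes $\phi_t(y_t)$ in at most $\nu$ rounds along any history. For $j\le\nu$, let $E_{k,j}$ be the event that a $j$th visit to pair $k$ occurs in the phase of $x$. Lemma 3, applied with the other signs fixed, gives
$$\Pr(E_{k,j}\text{ and the visit is to the correct bump})\le\tfrac12\Pr(E_{k,j})+0.04 .$$
Sum over $k$ and $j$. The expected number of rounds of the phase in which the learner receives a bonus is at most
$$T_0/2+0.04K\nu\le0.7\,T_0.$$
Each bonus is at most $\varepsilon/4$. The regret, averaged over the signs and over $k$, is therefore at least $0.05\cdot\frac\varepsilon4\cdot\frac T2$. Some fixed signs and some fixed $k$ attain this average, which proves (b).

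**Part (c).** Let $h$ attain the maximum in (1), and put $K=A_h\cdots A_H\ge2$. Fix one label at depth $h-1$. Choose $n=\min\{n_h,T\}$ contexts in distinct cells of $\mathcal P_h$. Every map from these contexts to the $K$ actions below the fixed label extends to a policy in the class. Give all other actions reward zero.

By [23, Thm. 5.1], for every $K\ge2$ and every horizon $t$ there is a distribution over reward sequences under which any learner has expected regret at least $\frac1{20}\min\{t,\sqrt{Kt}\}$ against the best action. Present each context for $t=\lfloor T/n\rfloor\ge T/(2n)$ rounds, with an independent such sequence, and give zero reward in the remaining rounds. Summing over the contexts gives at least $\frac1{40}\min\{T,\sqrt{\Psi T}\}$. ∎
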